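# A SHORT PROOF OF THE CONVERGENCE CRITERION FOR SUBDIVISION DIRECTION SELECTION IN INTERVAL GLOBAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Csendes and Ratz states that, when their interval branch-and-bound algorithm runs without stopping, the widths of the leading boxes tend to zero if and only if the direction selection rule is balanced. A short, self-contained proof is given. The classical halving argument yields a single branch that determines the upper limit of the widths in a given coordinate, and both implications follow from the resulting formula. Convergence to global minimizer points is deduced under the original assumptions: the inclusion functions are isotone, their widths vanish with the width of the argument, and some global minimizer point is stationary.

**Key words.** global optimization, interval subdivision, balanced rule, König's lemma

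**AMS subject classifications.** 65K05, 90C30

**Abbreviated title:** Convergence of balanced subdivision.

## 1. Introduction

Consider the problem

$$\min_{x\in X} f(x), \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and $X=X_1\times\dots\times X_n$ is a *box*, that is, a product of compact intervals. Write $f^*$ for the minimum and $X^*$ for the set on which it is attained. The length $w(Y_i)$ will be called the $i$th width of the box $Y$, and $w(Y)=\max_i w(Y_i)$ its width.

Interval methods solve (1) by repeatedly bisecting boxes. They use an *inclusion function* $F$, which assigns to each box $Y\subseteq X$ a compact interval containing the range $f(Y)$, and similar functions $F'=(F'_1,\dots,F'_n)$ for the partial derivatives. Each of these functions $G$ is required to satisfy

$$Y\subseteq Z\ \Rightarrow\ G(Y)\subseteq G(Z),\qquad\text{and}\qquad w(G(Y))\to0\ \text{ as }\ w(Y)\to0. \tag{2}$$

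Convergence is classical when a longest edge is always bisected [6]. Csendes and Ratz [3, Theorem 3.1] determined all the rules for choosing the edge under which the widths of the processed boxes tend to zero. They called these rules *balanced*. For related algorithms see [1, 2, 7]. The requirement that nested partition sets shrink to a point is familiar in general branch-and-bound theory as exhaustiveness [4], and it is still used in the analysis of current solvers [8].

The proof in [3] splits the processed boxes into nested sequences, sets the finite ones aside, takes a limit along each infinite one, and then passes to the limit of the whole sequence. The second and the last of these steps are asserted without argument. We replace all four by the construction of one nested sequence, which settles the converse at the same time.

The device used, passing to a half that retains infinitely many objects, is not ours. It is the bisection argument for the Bolzano–Weierstrass theorem and the proof of König's lemma [5]. Extracting a nested sequence from an infinite search is also standard in [4]. Our contribution is to choose this sequence so that it gives the exact upper limit of the widths. The proof invokes no result from the works cited.

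## 2. Model algorithm and direction selection rules

A *direction selection rule* determines an index $k\in\{1,\dots,n\}$ from $Y$, $F(Y)$ and $F'(Y)$. As in the convergence analysis of [3], the stopping tolerance is set to zero. The model algorithm can then be written as follows.

**Step 0** Let the list $L$ consist of $X$, and put $z=\max F(X)$ and $s=0$.

**Step 1** Take out of $L$ a box $Y^s$ for which $\min F(Y^s)$ is least.

**Step 2** Cut $Y^s$ into halves $V^1,V^2$ in the direction given by the rule. Replace $z$ by the least of $z$, $\max F(V^1)$ and $\max F(V^2)$.

**Step 3** Put into $L$ each half $V$ that satisfies $\min F(V)\le z$ (cut-off test) and $0\in F'_j(V)$ for all $j$ (monotonicity test).

**Step 4** Stop if $L$ is empty. Otherwise increase $s$ by one and return to Step 1.

Ties in Step 1 may be broken in any way. The boxes $Y^s$ are the *leading boxes* of the run. The *descendants* of a box are the box itself and those obtained from it by successive bisections during the run. Boxes are counted by occurrence, so it does no harm if a rule cuts an edge of width zero.

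The four rules studied in [3] select the first index that maximizes $D(i)$, where:

* **Rule A:** $D(i)=w(Y_i)$.
* **Rule B:** $D(i)=w(F_i'(Y))\,w(Y_i)$.
* **Rule C:** $D(i)=w\big(F_i'(Y)(Y_i-\operatorname{mid}Y_i)\big)$, evaluated in interval arithmetic.
* **Rule D:** $D(i)=w(Y_i)$ if $0\in Y_i$, and $D(i)=w(Y_i)/\min_{t\in Y_i}|t|$ otherwise.

The theorems below concern arbitrary rules.

## 3. Convergence and balanced rules

We keep the standing assumptions of [3]: condition (2) holds, $w(X)>0$, and some $x^*\in X^*$ is a stationary point of $f$. Since $z\ge f^*$ at all times, a box containing $x^*$ passes both tests. Hence $L$ holds such a box whenever Step 1 or Step 4 is reached, and every run is infinite.

The two notions of [3] that we need can be phrased as follows.

**DEFINITION 3.1.** *A* subdivision sequence *is an infinite sequence of boxes in which each box is followed by one of its halves in the direction given by the rule. A* branch *of a run is a subdivision sequence that starts at $X$ and is a subsequence of $(Y^s)$. The number of times that direction $i$ is selected along a branch $B$ is denoted by $m_i(B)\in\{0,1,\dots,\infty\}$.*

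**DEFINITION 3.2.** *A run is* balanced *if $m_i(B)=\infty$ for every branch $B$ and every $i$ with $w(X_i)>0$. A rule is* balanced *if all its runs, on all problems, are balanced.*

The last sentence of the following theorem is the main theorem of [3]. We put $2^{-\infty}=0$.

**THEOREM 3.1.** *In every infinite run of the model algorithm, and for every direction $i$,*

$$\limsup_{s\to\infty} w(Y_i^s)=\max_{B}\ 2^{-m_i(B)}\,w(X_i), \tag{3}$$

*where $B$ ranges over the branches. Thus $w(Y^s)\to0$ if and only if the run is balanced. In particular, a rule yields $w(Y^s)\to0$ in all its infinite runs if and only if it is balanced.*

*Proof.* Let $c$ be the left-hand side of (3). Along a branch $B$ the $i$th width tends to $2^{-m_i(B)}w(X_i)$, and this limit is at most $c$ because $B$ is a subsequence of $(Y^s)$. So we need only one branch on which the $i$th width stays at least $c$.

Mark infinitely many leading boxes whose $i$th widths tend to $c$. If a box has infinitely many marked descendants, as $X$ does, then it is bisected as a leading box, and one of its two halves again has infinitely many marked descendants. Starting at $X$ and always passing to such a half, we obtain a branch. Each of its boxes contains infinitely many marked boxes, and so has $i$th width at least $c$. This proves (3), whose right-hand side vanishes for all $i$ exactly when the run is balanced. $\square$

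The proof uses nothing about the inclusion functions, the tests, or the order in which boxes leave the list.

For completeness we also derive the two companion results [3, Theorems 3.2 and 3.3]. The deduction of the first is essentially that of [3]. Let $A$ be the set of accumulation points of $(Y^s)$, that is, of all limits of convergent sequences $x^l\in Y^{s_l}$ with $s_l\to\infty$. Convergence of intervals means convergence of both endpoints.

**THEOREM 3.2.** *Under the standing assumptions, every balanced run satisfies $F(Y^s)\to f^*$ and $\emptyset\ne A\subseteq X^*$.*

*Proof.* When $Y^s$ is chosen, the list holds a box $Z$ containing $x^*$. Therefore

$$\min F(Y^s)\le\min F(Z)\le f^*\le\max F(Y^s).$$

Theorem 3.1 and (2) give $w(F(Y^s))\to0$, and so $F(Y^s)\to f^*$. The set $A$ is nonempty because $X$ is compact. If $x^l\in Y^{s_l}$ tends to $x$ and $s_l\to\infty$, then $f(x^l)\in F(Y^{s_l})$, whence $f(x)=f^*$ by continuity. $\square$

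**THEOREM 3.3.** *Suppose that an infinite run satisfies $F(Y^s)\to f^*$. Then $A\subseteq X^*$, and either the run is balanced or $X^*$ contains a box $\hat X$ of positive width. In the second case $\hat X$ can be chosen so that $w(\hat X_i)>0$ for every direction $i$ with $w(X_i)>0$ that is selected only finitely often.*

*Proof.* The inclusion $A\subseteq X^*$ follows as above. If the run is not balanced, take a branch $B$ that violates Definition 3.2, and let $\hat X$ be the intersection of its boxes. We have $f(\hat X)\subseteq F(Y^s)$ for infinitely many $s$, so $\hat X\subseteq X^*$. Moreover $w(\hat X_i)=2^{-m_i(B)}w(X_i)$, which gives both claims about the widths. $\square$

The next proof applies to both rules the argument that [3] uses for Rule D.

**COROLLARY 3.4.** *Rules A and D are balanced, so Theorem 3.2 applies to them.*

*Proof.* Along any subdivision sequence some direction $j$ is selected infinitely often, and the $j$th edges shrink to a point $t$. For Rule A, and for Rule D with $t=0$, the value $D(j)$ is the $j$th width. For Rule D with $t\ne0$, it is eventually this width divided by a number tending to $|t|$. Thus $D(j)\to0$. If an edge of positive width were cut only finitely often, its value of $D$ would eventually be a positive constant, and $j$ would cease to be selected. $\square$

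Three examples follow, none of which is needed for the proofs. The first shows that the branches of a run need not account for its leading boxes, so that a limit along each branch does not by itself cover the whole sequence.

**EXAMPLE 1.** Let $X=[0,1]$, $f=0$, $F'=[0,0]$, and

$$F(Y)=[-g(Y),0],\qquad g(Y)=\max\{0,\ 2w(Y)-\min Y\}.$$

The standing assumptions hold, and no box is discarded. The dyadic intervals with $g>0$ are $X$ and the intervals $[0,h]$ and $[h,2h]$ for $h=\frac12,\frac14,\dots$. No other box ever leads, since at Step 1 the list always has a member containing $0$. Each of these boxes does lead, since only finitely many have $g$ above any given positive level.

The only branch is therefore $([0,2^{-l}])_{l\ge0}$. The infinitely many leading boxes $[h,2h]$ lie neither on a branch nor on a sequence ended by the monotonicity test, so the decomposition in [3] omits them. In our proof the marked boxes need not lie on a branch, but only inside the boxes of one.

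The second example shows that the halving step belongs to the theorem itself. The criterion of [3] directly implies König's lemma for binary trees.

**EXAMPLE 2.** Let $T$ be a set of finite binary words that is closed under taking prefixes and has no infinite path. Let $I_\sigma\subseteq[0,1]$ be the dyadic interval coded by the word $\sigma$. Define a rule that selects direction 1 on the boxes $I_\sigma\times[0,1]$ with $\sigma\in T$, and follows Rule A on all other boxes. A subdivision sequence contains only finitely many of these exceptional boxes, since otherwise their words would determine an infinite path. It thus follows Rule A from some point on, and the new rule is balanced by the proof of Corollary 3.4.

Apply this rule to $X=[0,1]^2$, $f=0$, $F'_1=F'_2=[0,0]$ and $F(Y)=[-w(Y_1),0]$. No box is discarded. The criterion gives $w(Y^s)\to0$, hence $\min F(Y^s)\to0$, and so every box that enters the list eventually leads. By induction on the length of $\sigma$, all the exceptional boxes lead. They have width 1, so $T$ is finite.

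The last example explains why Rules B and C are absent from Corollary 3.4. According to [3, Corollary 3.5], their unbalanced runs converge to a box of global minimizer points. That separate assertion needs an additional hypothesis.

**EXAMPLE 3.** Let $X=[0,1]^2$ and $f(x)=p(x_2)$ with $p(t)=3t^2-2t^3$. Let $F'_i$ be the exact range of the $i$th partial derivative, and put

$$F(Y)=f(Y)+2(Y_1-Y_1)Y_2$$

in interval arithmetic. The standing assumptions hold with $x^*=(0,0)$ and $f^*=0$.

On $Y=[0,1]\times[a,b]$ with $a<b$, Rules B and C both give $D(1)=0<D(2)$, and $\min F(Y)=p(a)-2b$. The lower half produced by the first bisection has lower bound $-1$. Boxes with $b=1$ pass both tests and have lower bounds less than $-1$, while boxes with $0<a<b<1$ fail the monotonicity test. Consequently $Y^s=[0,1]\times[1-2^{-s},1]$ for all $s$. These boxes converge to the edge $x_2=1$, on which $f$ attains its maximum.

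## 4. Summary and conclusions

The criterion of Csendes and Ratz follows, for each infinite run separately, from formula (3), and the formula follows from one halving construction. In comparison with [3], there is no classification of the leading boxes, no treatment of terminated sequences, no passage from many subsequences to the whole sequence, and no separate converse.

The proof in [3] could also be completed by applying König's lemma to the leading boxes wider than a fixed threshold. That route rests on the same classical idea as ours, and our gain over it is modest: we need no threshold, contradiction or second implication, and we obtain the exact upper limit for unbalanced runs as well. Example 2 shows that any proof of the criterion also establishes the binary form of König's lemma. The proof given here consists of little more than the usual proof of that lemma.
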